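# Bounded-Dimension Marginalization in Composed Probabilistic Models

Claude

*Autonomous unpublished manuscript*

## Abstract

A marginal of a model composed from low-dimensional distributions need not have any low-dimensional representation. We prove that, for decomposable models, this obstacle disappears if each retained variable may be changed with a small probability $\eta$. In this sense, every marginal of an $r$-dimensional decomposable model is approximated by a decomposable model on the retained variables alone, of dimension $O\big(1/\eta+r/(\eta\log(1/\eta))\big)$. The bound depends neither on the number of retained variables nor on the number of eliminated ones, and it requires no positivity or mixing. For large $r$ it is optimal up to a constant factor, even among all generating sequences. From an arbitrary generating sequence, any bounded number of variables can likewise be eliminated in bounded dimension. We also show that bounded treewidth is exactly the structural condition under which unrestricted elimination is possible in bounded dimension. Finally, the decomposable approximation cannot in general be composed from true marginals of the given model.

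## 1 INTRODUCTION

A compositional model describes a multidimensional distribution by a sequence of small tables (Jiroušek 1997). Its usefulness depends on whether the tables stay small when we compute with it. Jiroušek (2000) asked how local the most basic operation, marginalization, can be made. He gave a formula for a generating sequence of the marginal when one variable is eliminated. Bína and Jiroušek (2006) and Malvestuto (2015) developed such exact methods further. None of them can keep the tables small, because eliminating one binary variable from a two-dimensional model may force a table containing a constant fraction of all variables.

One response is to enlarge the class of models (Richardson and Spirtes 2002, Evans 2016). This describes the structure of a marginal but does not provide small tables. Another is to approximate the marginal by composing some of its own low-dimensional marginals (Chow and Liu 1968, Srebro 2001). The closest guarantee known to us is that of Sharan et al. (2018). They show that a hidden Markov chain with $D$ states can be predicted from the last $(\log D)/\varepsilon$ observations with average Kullback–Leibler error $\varepsilon$. That result concerns chains and prediction from the true past. The distribution generated by the predictor may be wrong even on a pair of variables.

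We require more of an approximation: it must be possible to couple it with the true marginal so that *every* variable agrees with probability at least $1-\eta$. All marginals of all orders $k$ are then correct to within $k\eta$, however far apart their variables lie. We show that this can be achieved with tables whose dimension does not depend on the size of the model. The idea is to record a little information about the eliminated variables in the retained ones, by changing the latter very rarely. This restores conditional independences that the elimination destroyed.

Section 2 introduces the notation and the recording device. Section 3 proves the main theorem, that decomposable models of bounded dimension are approximately closed under marginalization. Section 4 treats arbitrary generating sequences, including the one-variable problem of Jiroušek (2000). Section 5 shows that the bound of the main theorem is sharp, that its structural hypothesis is necessary, and that the classical approximation by true marginals cannot achieve it.

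## 2 NOTATION AND BASIC PROPERTIES

Fix $q\ge2$. Unless stated otherwise, all variables take values in $\mathbb Z_q$. Logarithms are binary, and $h$ is the binary entropy function. The marginal of $P$ for the variables $X_K=(X_i)_{i\in K}$ is denoted by $P^{(K)}$. The set of retained variables is always $V$, and $n=|V|$.

For distributions $P_1,P_2$ with index sets $K_1,K_2$, put

$$P_1\triangleright P_2=\frac{P_1P_2}{P_2^{(K_1\cap K_2)}}.$$

This is defined when the denominator vanishes only where $P_1^{(K_1\cap K_2)}$ does, with $0/0=0$. A *generating sequence* of *tables* $P_1,\dots,P_m$ defines the distribution $P_1\triangleright\dots\triangleright P_m$, evaluated from the left. Its *dimension* is $\max_j|K_j|$. The sequence is *perfect* exactly when all its tables are marginals of the distribution it defines (Jiroušek 2000, Theorem 2). We call it *decomposable* if it has the running intersection property: for each $j>1$, the set $K_j\cap(K_1\cup\dots\cup K_{j-1})$ lies in some $K_l$ with $l<j$.

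A distribution has dimension at most $d$, or is decomposable of dimension at most $d$, if it is defined by a sequence of that kind. No auxiliary variables are allowed in the sequence.

A *tree decomposition* is a family of sets indexed by the nodes of a tree, such that the sets containing any given element form a subtree. The following facts are standard (see Lauritzen 1996, Jiroušek 2000).

**Lemma 1**

*(a) A distribution of dimension at most $d$ is a Bayesian network with at most $d-1$ parents per variable.*

*(b) Let $Y$ have distribution $Q$, and split its variables into blocks $B_1,\dots,B_m$. Suppose that the conditional distribution of $Y_{B_j}$ given the earlier blocks depends only on a subset $C_j$ of their variables. Then the tables $Q^{(B_j\cup C_j)}$ form a perfect sequence defining $Q$.*

*(c) If $Q$ is a product of nonnegative functions on the sets of a tree decomposition, then its marginals on these sets, suitably ordered, form a decomposable perfect sequence defining $Q$.*

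*Proof.* Parts (a) and (b) are the chain rule. For (c), root the tree and list parents before children. The variables that are new in the last set occur only in the last factor. Their conditional distribution therefore depends only on the intersection of that set with its parent. Sum them out, absorb the result in the parent's factor, and repeat. Then apply (b). $\square$

We measure approximation by

$$\rho(P,Q)=\min\ \max_i\ \Pr(X_i\ne Y_i),$$

where the minimum is over all couplings of $X\sim P$ and $Y\sim Q$. This is the $\bar d$-distance of Ornstein (1973) with the average over $i$ replaced by the maximum. If $\rho(P,Q)\le\eta$, then $P^{(K)}$ and $Q^{(K)}$ differ by at most $|K|\eta$ in total variation, for every $K$.

An example shows why we cannot ask for equality, or even for small Kullback–Leibler divergence. Let $H$ be a fair sign. Given $H$, let $X_1,\dots,X_n$ be independent signs with mean $H/\sqrt n$. This is a two-dimensional decomposable model. Let $P$ be the distribution of $X$ and $P_0$ the uniform distribution.

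In nats, the divergence of a sign with mean $a$ from a fair sign lies between $a^2/2$ and $a^2$. Hence, for $i\notin C$,

$$I(X_i;X_C)\le\tfrac1n\,\mathbb E\big(\mathbb E[H\mid X_C]\big)^2\le\tfrac2n\, I(H;X_C)\le 2|C|/n^2 .$$

Every $Q$ of dimension $d$ thus satisfies

$$\mathrm{KL}(P\|Q)\ \ge\ \mathrm{KL}(P\|P_0)-\sum_iI(X_i;X_{pa(i)})\ \ge\ \mathrm{KL}(P\|P_0)-2d/n .$$

The central limit theorem, applied to $n^{-1/2}\sum_i X_i$, shows that $\mathrm{KL}(P\|P_0)$ stays away from zero. So a small divergence requires $d=\Omega(n)$.

Our recording device is the syndrome embedding used in steganography (Crandall 1998, Westfeld 2001), combined with a random key. For $0<\eta<1$ put

$$\kappa=\lceil\log_q(1/\eta)\rceil,\qquad g=q^\kappa ,$$

so that $1/\eta\le g<q/\eta$. A *group* consists of $g-1$ variables indexed by the nonzero vectors $v\in\mathbb Z_q^\kappa$. Its *syndrome* is $\sigma(x)=\sum_vx_vv$. To *write* $u\in\mathbb Z_q^\kappa$ into $x$, we do nothing if $u=\sigma(x)$, and otherwise add $1$ to the coordinate with index $u-\sigma(x)$.

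The result $y$ satisfies $\sigma(y)=u$, and $x$ can be recovered from $y$ and $\sigma(x)$. For fixed $x$ and uniformly random $u$, each coordinate is changed with probability $1/g$.

**Lemma 2** *Let $L=(\lceil t/\kappa\rceil+1)(g-1)$. There is a randomized encoder which turns any $x\in\mathbb Z_q^L$ and any message $z\in\mathbb Z_q^t$ into $y\in\mathbb Z_q^L$ so that $z$ is a fixed function of $y$, and $\Pr(y_i\ne x_i)\le\eta$ for all $i$.*

*Proof.* Split $x$ into groups numbered $0,1,\dots,\lceil t/\kappa\rceil$. Split $z$, padded with zeros, into pieces $z_j\in\mathbb Z_q^\kappa$. Choose a uniform key $U\in\mathbb Z_q^\kappa$. Write $U$ into group $0$ and $U+z_j$ into group $j$. Each written vector is uniform, and $z_j$ is the difference of two syndromes of $y$. $\square$

## 3 DECOMPOSABLE SEQUENCES

Consider first a hidden Markov chain, not necessarily homogeneous. Cut its observations into consecutive blocks of length $L$, and encode in each full block the hidden state at its end. The modified blocks form an ordinary Markov chain, since each reveals everything about the past on which the next depends.

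In a tree this is not enough, because a branching point may have no retained variables near it. Its state must then be recorded far away, and these distant records must not accumulate in any one table. The next lemma arranges this. The partition it uses is of a kind familiar from tree algorithms (cf. Frederickson 1985).

**Lemma 3** *Let $L\ge2$. Consider a Markov chain $(Z_v)$ indexed by a rooted tree in which every inner node has two children. Suppose there are at least $L$ leaves, and denote their states by $X_i$. Then there are a rooted tree $T^*$, formed by some of the nodes, and a partition of the leaves into possibly empty blocks $B_v$, $v\in T^*$, with the following properties. Here $S(v)$ is the set of successors of $v$ in $T^*$.*

*(a) The joint distribution of $X$ and $(Z_v)_{v\in T^*}$ is*

$$\Pr(z_{\rm root})\prod_{v\in T^*}\Pr\big(x_{B_v},z_{S(v)}\mid z_v\big).$$

*(b) Each $v\in T^*$ has a host $\gamma(v)\in T^*$ with $|B_{\gamma(v)}|\ge L$, and no node is the host of more than two nodes.*

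*(c) There is a tree decomposition $(K_v)_{v\in T^*}$ with $|K_v|<15L$ such that $K_v$ contains $B_v$, $B_{\gamma(v)}$, and $B_{\gamma(w)}$ for all $w\in S(v)$.*

*Proof.* Call a node *heavy* if it has at least $L$ leaves below it. Put the root into $T^*$. Each node $v$ put into $T^*$ is heavy and is processed as follows.

Walk down from $v$. As long as fewer than $L$ leaves have been left behind and the current node has exactly one heavy child, move to that child. Each step leaves behind fewer than $L$ leaves. Let $v'$ be the node at which the walk stops. There are three cases.

1. At least $L$ leaves have been left behind. They form $B_v$, and $S(v)=\{v'\}$.
2. Fewer than $L$ have been left behind, and $v'$ has no heavy child. All leaves below $v$ form $B_v$, and $S(v)=\emptyset$.
3. Fewer than $L$ have been left behind, and $v'$ has two heavy children. The leaves left behind form $B_v$. The two children are the left and right successors of $v$, and we call $v$ *branching*.

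The blocks partition the leaves, and all have fewer than $3L$ elements. Blocks of nonbranching nodes have at least $L$ elements. Property (a) follows from the Markov property.

Let $e(v)$ be the first nonbranching node reached from $v$ by passing repeatedly to the left successor. In particular, $e(v)=v$ if $v$ is nonbranching. Put

$$\gamma(v)=\begin{cases}v&\text{if $v$ is nonbranching,}\\ e(w)&\text{if $v$ is branching with right successor }w.\end{cases}$$

For a nonbranching $u$, the set $E_u=\{v:e(v)=u\}$ is a path leading up from $u$. All its nodes except the top one are left successors of branching nodes. Hence $\gamma(v)=u$ implies that $v=u$ or that $v$ is the predecessor of the top of $E_u$. This proves (b).

Finally, put

$$K_v=B_v\cup B_{e(v)}\cup B_{\gamma(v)}\cup\bigcup_{w\in S(v)}B_{\gamma(w)} .$$

This is a union of at most five blocks, so $|K_v|<15L$. The block of a branching node $u$ occurs only in $K_u$. The block of a nonbranching node $u$ occurs at the nodes of $E_u$, at the nodes hosted by $u$, and at the predecessors of the hosted nodes. By the preceding paragraph these nodes form a connected set. This proves (c). $\square$

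**Theorem 1** *Let $P$ be decomposable of dimension at most $r$, let $V$ be any set of its variables, and let $0<\eta<1$. There is a decomposable perfect sequence on $V$, of dimension at most*

$$\frac{30q}{\eta}\left(1+\frac{r}{\log_q(1/\eta)}\right),$$

*which defines a distribution $Q$ with $\rho(P^{(V)},Q)\le\eta$.*

*Proof.* By the running intersection property, the configurations of the tables of $P$ form a Markov chain indexed by a rooted tree. For each $i\in V$, attach a leaf with state $X_i$ to a table containing $i$. Delete the nodes with no such leaf below them. Replace each node having more than two children by a binary tree of copies of itself, and suppress the nodes with one child. We obtain a chain as in Lemma 3, whose leaves are the retained variables and whose states can be written with $r$ digits.

Let $L$ be given by Lemma 2 for $t=2r$. Then $15L$ does not exceed the stated bound. If $n<L$, take the single table $P^{(V)}$. Otherwise apply Lemma 3 and define $Y$ as follows. For each host $u$, encode the message

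$$m_u=(Z_v:\gamma(v)=u)$$

in $L$ of the variables of $X_{B_u}$. Use independent keys for different hosts, and leave all other variables unchanged. Then $\Pr(Y_i\ne X_i)\le\eta$ for every $i$. Let $Q$ be the distribution of $Y$.

By Lemma 3(a), the joint distribution of $Y$ and $Z=(Z_v)_{v\in T^*}$ is $\Pr(z_{\rm root})\prod_v\varphi_v$, where

$$\varphi_v=\sum_{x_{B_v}}\Pr\big(x_{B_v},z_{S(v)}\mid z_v\big)\ \mathrm{Enc}_v\big(y_{B_v}\mid x_{B_v},m_v\big).$$

Here $\mathrm{Enc}_v$ is the transition probability of the encoder. If $v$ is not a host, it is the identity and $m_v$ is empty.

With probability one $Z=z(Y)$, where the decoded state $z_v(y)$ depends only on $y_{B_{\gamma(v)}}$. Consequently

$$Q(y)=\Pr\big(Y=y,\ Z=z(y)\big).$$

So $Q$ is obtained by substituting $z=z(y)$ into the product, with no summation over $z$. After this substitution, $m_v$ depends only on $y_{B_v}$. By Lemma 3(c), the factor $\varphi_v$ depends only on $y_{K_v}$, and $\Pr(z_{\rm root})$ only on $y_{K_{\rm root}}$. Lemma 1(c) completes the proof. $\square$

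The proof is constructive. Each $\varphi_v$ is computed within its own part of the tree, and the tables of $Q$ follow by junction tree propagation. For fixed $q,r,\eta$, the number of arithmetic operations is linear in the length of the given sequence.

## 4 GENERAL SEQUENCES

For an arbitrary generating sequence a new difficulty arises. A changed variable may be a parent of many later ones, so its true value must remain available. It thus becomes another hidden variable, which must be recorded in turn. We therefore pass the displaced values from each block to the next, until the last of them is no longer needed.

In this section the eliminated variables may have arbitrary finite sets of values. Each is written with at least one $q$-ary digit.

**Theorem 2** *Let $P$ be defined by any generating sequence of dimension at most $r$. Suppose that the variables outside $V$ can be written with $s\ge1$ digits in total, and let $0<\eta<1$. There is a perfect sequence on $V$, of dimension at most*

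$$\frac{5qr}{\eta}\Big(s+\lceil\log_q(1/\eta)\rceil\Big),$$

*which defines a distribution $Q$ with $\rho(P^{(V)},Q)\le\eta$.*

*Proof.* Put $t=s+\kappa$ and $L=gt$, and note that $g\le L/2$ and $s\le L/2$. We shall obtain dimension at most $5rL$. If $n<2L$, a single table suffices, so assume $n\ge2L$.

Order all variables as in Lemma 1(a). Cut the retained ones into consecutive blocks:

- a block $B_0$ of $g-1$ variables, regarded as a group;
- blocks $B_1,\dots,B_m$ of $L$ variables each;
- a possibly empty remainder $B_{m+1}$ of fewer than $L$ variables.

Cut the list of all variables into consecutive stages $W_0,\dots,W_{m+1}$ so that the retained part of $W_j$ is $X_{B_j}$.

We shall record $t$ *secret digits*: the $s$ digits of the eliminated variables and the $\kappa$ digits of $\sigma(X_{B_0})$. Number them $c=1,\dots,t$. Let $\beta(c)$ be the stage to which digit $c$ belongs, with $\beta(c)=0$ for the syndrome digits. For $1\le j\le m$, arrange $X_{B_j}$ as an array $(X_{j,u,c})$ with rows $u\in\mathbb Z_q^\kappa$ and columns $c=1,\dots,t$.

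Choose an independent uniform key $U\in\mathbb Z_q^\kappa$. Obtain $Y_{B_0}$ by writing $U$ into $X_{B_0}$. For $1\le j\le m$ put

$$Y_{j,U,c}=\begin{cases}\text{secret digit }c&\text{if }j=\beta(c)+1,\\ X_{j-1,U,c}&\text{if }j>\beta(c)+1.\end{cases}$$

In all other positions let $Y_i=X_i$. Every variable is changed with probability at most $1/g\le\eta$. Let $Q$ be the distribution of $Y$.

Fix $j$ with $2\le j\le m+1$, and write $Y_{<j}=(Y_{B_0},\dots,Y_{B_{j-1}})$. From $Y_{<j}$ we can decode $U$ and $W_0,\dots,W_{j-2}$ as follows.

1. The key is $U=\sigma(Y_{B_0})$.
2. A secret digit with $\beta(c)\le j-2$ equals $Y_{\beta(c)+1,U,c}$. These digits give the eliminated variables of those stages and, together with $Y_{B_0}$, also $X_{B_0}$.
3. For $1\le l\le j-2$, the variable $X_{l,u,c}$ equals $Y_{l+1,u,c}$ if $u=U$ and $\beta(c)<l$. Otherwise it equals $Y_{l,u,c}$.

Let $X'$ consist of the entries of $X_{B_{j-1}}$ in the positions that were not overwritten. These can also be read from $Y_{<j}$. Conversely, $(U,W_0,\dots,W_{j-2},X')$ determines $Y_{<j}$. Conditioning on $Y_{<j}$ is therefore the same as conditioning on this tuple.

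Let $\Pi$ be the set of parents of variables of $W_{j-1}$ and $W_j$ that lie in stages $0,\dots,j-2$. Given $(U,W_0,\dots,W_{j-2})$, the distribution of $(W_{j-1},W_j)$ depends only on the values of $\Pi$. Both $X'$ and $Y_{B_j}$ are functions of $(U,W_{j-1},W_j)$. Hence the conditional distribution of $Y_{B_j}$ given $Y_{<j}$ depends only on $U$, $X'$ and the values of $\Pi$.

By rules 1–3, these are functions of a fixed set $C_j$ of coordinates of $Y_{<j}$. It consists of $B_0$, $B_{j-1}$, one column of $g$ entries for each secret digit in rule 2, and at most two further entries for each member of $\Pi$. Since $|\Pi|\le(r-1)(2L+s)$,

$$|B_j\cup C_j|\le g+3L+2(r-1)(2L+s)\le5rL .$$

Apply Lemma 1(b), taking $B_0\cup B_1$ as the first block. $\square$

For example, one binary variable can be eliminated from any $r$-dimensional binary model in dimension $O(r\eta^{-1}\log(2/\eta))$. The example of Section 2 shows that exact elimination may require dimension $\Omega(n)$.

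The conditional distributions in the proof involve only two consecutive stages and their parents. If perfectness is not required, a generating sequence for $Q$ can therefore be written down without global inference in $P$.

## 5 LIMITS OF LOCALITY

From now on $q=2$. We first show that the bound of Theorem 1 has the right order, even if the approximation need not be decomposable. The proof is a counting argument in the manner of Shannon (1949). Counting all table entries would miss the factor $1/h(\eta)$, so we show that only parent configurations with few ones matter.

**Theorem 3** *There is $\eta_0>0$ such that the following holds for every $0<\eta\le\eta_0$ and all sufficiently large $s$, depending on $\eta$. There are Boolean functions $X_1,\dots,X_n$ of a uniform $H\in\{0,1\}^s$, with $n=s^2$, such that every distribution within $\rho$-distance $\eta$ of the distribution of $X$ has dimension greater than*

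$$\frac{s}{600\,h(\eta)} .$$

*Proof.* Put $p=10\eta$. Choose $\eta_0$ so that $300\eta\le1/2$ and $h(p)\ge8h(\eta)$ for all $\eta\le\eta_0$. Fix such an $\eta$ and let

$$D=2^s,\qquad d=\Big\lfloor\frac{s}{600h(\eta)}\Big\rfloor,\qquad w=300\eta d .$$

Call a configuration of at most $d$ bits *light* if it has at most $w$ ones. A given set of at most $d$ bits has at most

$$2^{dh(300\eta)}\le2^{300dh(\eta)}\le\sqrt D$$

light configurations.

*A small family of models.* Let $\mathcal R$ consist of the Bayesian networks on $n$ bits, with at most $d$ parents per variable, whose tables are restricted as follows. Given a light parent configuration, the probability of a one lies in $\{1/n,\dots,(n-1)/n\}$. Given any other configuration, it equals $2\eta$. For large $s$,

$$\log|\mathcal R|\le n^2+n\sqrt D\log n\le D/2 .$$

For $R\in\mathcal R$, let $\tilde R$ be the distribution obtained from $R$ by flipping each bit independently with probability $\eta$.

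*Choice of $X$.* Take a random $D\times n$ matrix $M$ with independent entries, each equal to one with probability $p$. Let $\pi(M)$ be its probability, and let $X$ be its row $M_H$. Expectations involving $X$ refer to a fixed $M$. With probability tending to one, $M$ has the following properties:

1. $\mathbb EX_i\le p+\eta$ for all $i$, and the matrix $\Gamma_{ik}=\mathbb E(X_i-p)(X_k-p)$ has norm at most $1$.
2. $-\log\pi(M)\ge0.9\,Dn\,h(p)$.
3. $\prod_a\tilde R(M_a)\le2^D\pi(M)$ for every $R\in\mathcal R$, where the product is over all rows.

Indeed, by Chebyshev's inequality and $n^4/D\to0$, all the numbers $\mathbb EX_i$ and $\Gamma_{ik}$ lie within $1/(2n)$ of their means with probability tending to one. This gives property 1. Property 2 is the law of large numbers. The ratio $\prod_a\tilde R(M_a)/\pi(M)$ has mean one, so property 3 fails with probability at most $|\mathcal R|2^{-D}$.

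Fix such an $M$. Properties 2 and 3 give

$$\mathbb E\big[-\log\tilde R(X)\big]\ge7.2\,n\,h(\eta)-1\qquad\text{for all }R\in\mathcal R. \tag{1}$$

Suppose now that $Y$ is coupled with $X$ so that $\Pr(Y_i\ne X_i)\le\eta$ for all $i$, and that its distribution $Q$ is a Bayesian network with at most $d$ parents per variable. We shall contradict (1). By Lemma 1(a), this proves the theorem.

*Most ones have light parents.* Let $N_i=\sum_{j\in pa(i)}Y_j$ and $c_{ij}=\mathbb E[(X_i-p)Y_j]$. For fixed $j$, the vector $c=(c_{ij})_i$ satisfies

$$\|c\|^2=\mathbb E\Big[Y_j\sum_ic_{ij}(X_i-p)\Big]\le(c^{\mathsf T}\Gamma c)^{1/2}\le\|c\| .$$

Thus $\sum_{i,j}c_{ij}^2\le n$. The network has at most $nd$ arcs, and $\mathbb EY_j\le2p$. By the Cauchy–Schwarz inequality, for large $s$,

$$\sum_i\mathbb E[X_iN_i]=\sum_i\sum_{j\in pa(i)}\big(p\,\mathbb EY_j+c_{ij}\big)\le2p^2nd+n\sqrt d\le3p^2nd=n\eta w .$$

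Markov's inequality gives $\sum_i\Pr(X_i=1,N_i>w)\le n\eta$. Therefore

$$\sum_i\Pr(Y_i=1,\ N_i>w)\le2n\eta. \tag{2}$$

*Replacing $Q$ by a member of $\mathcal R$.* Define $R\in\mathcal R$ on the graph of $Q$. At a light configuration, replace the probability $a$ of a one by $(\lfloor(n-2)a\rfloor+1)/n$. Each of the two outcomes keeps at least the fraction $1-2/n$ of its probability. So the light configurations contribute at most $\mathrm{Ent}(Y)+4$ to $\mathbb E[-\log R(Y)]$, where $\mathrm{Ent}$ denotes entropy. Moreover,

$$\mathrm{Ent}(Y)\le\mathrm{Ent}(X)+\mathrm{Ent}(X\oplus Y)\le s+n\,h(\eta).$$

By (2), the remaining configurations contribute at most

$$2n\eta\log\frac1{2\eta}+n\log\frac1{1-2\eta}\le2n\,h(2\eta)\le4n\,h(\eta).$$

Finally, if $X$ and $Y$ differ in $k$ positions, then $\tilde R(X)\ge R(Y)\,\eta^k(1-\eta)^{n-k}$. Since $\mathbb Ek\le n\eta$, this adds at most $n\,h(\eta)$. Altogether,

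$$\mathbb E\big[-\log\tilde R(X)\big]\le s+4+6\,n\,h(\eta).$$

As $n=s^2$, this contradicts (1) for large $s$. $\square$

The tables of the pairs $(H,X_i)$ form a decomposable binary sequence of dimension $s+1$. Theorems 1 and 3 therefore determine the cost of marginalization.

**Corollary** *For $\eta\le\eta_0$ and $r\ge r_0(\eta)$, the least dimension that suffices to approximate, within $\rho$-distance $\eta$, every marginal of every binary decomposable model of dimension $r$ is*

$$\Theta\!\left(\frac{r}{\eta\log(1/\eta)}\right),$$

*with absolute implied constants. This holds whether or not the approximating sequence is required to be decomposable.* $\square$

We may also regard $H$ as a single variable, so that $r=2$. Then, for large $s$, Theorem 3 matches Theorem 2 up to a factor $O(\log(1/\eta))$.

Next we identify the structures from which arbitrary sets of variables can be eliminated in bounded dimension.

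**Theorem 4** *Fix $r\ge3$ and $0<\eta\le\eta_0$, and let $\mathcal G$ be a class of graphs. Consider the binary Bayesian networks with at most $r-1$ parents per variable whose underlying undirected graph is a subgraph of a member of $\mathcal G$. All their marginals lie within $\rho$-distance $\eta$ of distributions of uniformly bounded dimension if and only if $\mathcal G$ has bounded treewidth.*

*Proof.* Suppose that the graph of a network has a tree decomposition with sets of size at most $b$. Add to each set the parents of its members. The result is again a tree decomposition, because the subtree of a variable meets the subtree of each of its children. Every factor of the network now lies in one set. By Lemma 1(c) the network is decomposable of dimension at most $rb$, and Theorem 1 applies.

Conversely, suppose that the treewidth is unbounded. Take $X$ from Theorem 3, with $s$ arbitrarily large, and compute it from the bits of $H$ by a circuit whose gates have at most two inputs. Draw the circuit in general position with all wires pointing upward. Replace each crossing of wires $a,b$ by the planar circuit that computes $c=a\oplus b$ and then $a\oplus c$ and $b\oplus c$ (see McColl 1981). Then replace the outgoing wires of each node by one wire followed by a binary tree of copying nodes. The graph $F$ of the resulting acyclic circuit is planar and has maximum degree at most three.

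Every graph of sufficiently large treewidth contains a given planar graph as a minor (Robertson and Seymour 1986). Since $F$ has degree at most three, some member of $\mathcal G$ contains a subdivision of $F$. Let the subdividing nodes copy their inputs. We obtain a network of the required kind which has the distribution of $X$ as a marginal. By Theorem 3, no bounded dimension suffices. $\square$

Finally, we ask whether the tables in Theorem 1 could be taken from $P$ itself. This is the classical choice. For given sets $K_1,\dots,K_m$ covering $V$ and having the running intersection property, the composition $P^{(K_1)}\triangleright\dots\triangleright P^{(K_m)}$ minimizes $\mathrm{KL}(P^{(V)}\|Q)$ among models $Q$ with that structure. We show that this choice can fail for every structure of bounded dimension. The reason is that tables with entries bounded away from zero cannot produce rare collective events.

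**Lemma 4** *Let $Y$ be defined by a decomposable perfect sequence in which all table entries are at least $\delta>0$. Let $F=\sum_ia_iY_i$ be nonconstant. Then, for $\lambda>0$,*

$$\Pr\big(|F-\mathbb EF|\ge\lambda\big)\le2\exp\Big(-\frac{\delta\lambda^2}{2\operatorname{Var}F}\Big).$$

*Proof.* Put $F_j=\mathbb E[F\mid Y_{K_1\cup\dots\cup K_j}]$ and $F_0=\mathbb EF$. We claim that, for $j\ge1$, $F_j$ has the form $\sum_{l\le j}f_l(Y_{K_l})$. This is clear for $j=m$. Passing from $F_j$ to $F_{j-1}$ only replaces $f_j$ by its conditional expectation given the variables that $K_j$ shares with earlier sets. These variables lie in a single earlier set, so the claim follows by downward induction.

The same step shows that $\xi_j=F_j-F_{j-1}$ is a function of $Y_{K_j}$. Hence $\max\xi_j^2\le\mathbb E\xi_j^2/\delta$, and

$$\sum_j\max\xi_j^2\le\operatorname{Var}F/\delta .$$

The assertion now follows from the inequality of Azuma (1967), which bounds the probability by $2\exp\big(-\lambda^2/(2\sum_j\max\xi_j^2)\big)$. $\square$

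**Theorem 5** *For every $n=2^T$ with $T\ge2$ there is a two-dimensional decomposable binary model $P$, with a set $V$ of $n$ variables, such that the following holds. If $K_1,\dots,K_m\subseteq V$ cover $V$, have the running intersection property, and satisfy*

$$\rho\big(P^{(V)},\ P^{(K_1)}\triangleright\dots\triangleright P^{(K_m)}\big)\le10^{-7},$$

*then $\max_j|K_j|\ge(\tfrac12-o(1))\log\log n$.*

*Proof.* Write the values as $\pm1$, and take a complete binary tree of depth $T$. Its root carries a fair sign. Every other node $v$ carries the sign $Z_v$ obtained by copying that of its parent and reversing it with probability $1/T$. For each leaf $i$, obtain $X_i$ by reversing $Z_i$ with probability $1/4$. All reversals are independent. The retained variables are the $X_i$.

Let $d=\max_j|K_j|$ and $\eta=10^{-7}$. The tables $P^{(K_j)}$ are consistent and have the running intersection property, so they form a perfect sequence. Their entries are at least $4^{-d}$, because of the reversals at the leaves. Let $Y$ have the composed distribution and be coupled with $X$ as assumed.

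For an inner node $v$ with children $v0,v1$, let $\Delta_v(x)$ be half the difference between the averages of $x$ over the leaves below $v0$ and below $v1$. Write $|v|$ for the depth of $v$. Orthogonality of the Haar functions gives

$$\sum_v2^{-|v|}\Delta_v(x)^2\le\frac1n\sum_ix_i^2 .$$

Apply this to $Y$ and to $X-Y$. The right-hand sides have expectations $1$ and at most $4\eta$, and the weights $2^{-|v|}$ sum to $T$. Hence some inner node $v$ satisfies both

$$\mathbb E\Delta_v(Y)^2\le\frac2T\qquad\text{and}\qquad\mathbb E\Delta_v(X-Y)^2\le\frac{8\eta}T. \tag{3}$$

The event $Z_{v0}\ne Z_{v1}$ has probability at least $1/T$. Given this event, $Z_{v0}\Delta_v(X)$ has mean at least $\frac12(1-2/T)^T$, which is at least $1/20$ for large $T$. Since $|\Delta_v(X)|\le1$,

$$\Pr\big(|\Delta_v(X)|\ge\tfrac1{40}\big)\ge\frac1{40T}.$$

By (3), $\Pr(|\Delta_v(X-Y)|\ge\frac1{80})\le51200\,\eta/T\le1/(80T)$. It follows that

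$$\Pr\big(|\Delta_v(Y)|\ge\tfrac1{80}\big)\ge\frac1{80T}.$$

On the other hand, (3) gives $\operatorname{Var}\Delta_v(Y)\le2/T$, and $|\mathbb E\Delta_v(Y)|\le1/160$ for large $T$. Lemma 4 with $\lambda=1/160$ yields

$$\frac1{80T}\le2\exp\Big(-\frac{4^{-d}\,T}{102400}\Big).$$

Thus $d\ge\frac12\log T-O(\log\log T)$, and $T=\log n$. $\square$

For these same models, Theorem 1 gives a decomposable approximation of constant dimension.

## 6 CONCLUSIONS

Exact marginalization is not a local operation, but a rare change of each retained variable makes it one. This holds for any set of eliminated variables in a decomposable model, and for a bounded set in any compositional model. In the decomposable case we determined the order of the required dimension and showed that tables other than the true marginals must be allowed.

Two quantitative questions remain open. The lower bound of Theorem 3 requires $r$ to be large in terms of $\eta$, so the best dependence on $\eta$ for small $r$ is not settled. Also, for fixed $r\ge3$ and fixed small $\eta$, eliminating $s$ binary variables from a general sequence costs dimension $O(s)$ by Theorem 2, whereas circuits for the functions of Theorem 3 force only $\Omega(\log s)$.

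Our constructions use the given model, including its eliminated variables. They are methods of transforming a model, and they do not estimate one from observations of the retained variables. We have not tried to optimize the constants.
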